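\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\sA}{{\mathcal A}}
\newcommand{\sD}{{\mathcal D}}
\newcommand{\sK}{{\mathcal K}}
\newcommand{\sL}{{\mathcal L}}
\newcommand{\sN}{{\mathcal N}}
\newcommand{\sT}{{\mathcal T}}
\newcommand{\sV}{{\mathcal V}}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\begin{document}

\centerline{\Large\bf Matching lower and upper bounds for the boundary traces}
\vspace{2mm}
\centerline{\Large\bf of a fluid-solid interaction model}
\vspace{8mm}

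\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small {\bf Abstract:}
We study a linearized Navier-Stokes flow coupled, across a fixed smooth interface, with an elastic body. Bucci and Lasiecka bounded the trace of the fluid velocity on the interface by the energy. We prove a reverse inequality, in an explicit space-time norm for which the direct inequality also holds. For motions that start in the solid, this norm of the trace over a long enough time interval is equivalent to the energy norm of the data, modulo the motions that leave the interface at rest. Hence the energy controls no stronger norm of these traces. For arbitrary data the same norm controls the final state, modulo such motions. These motions form a finite dimensional space unless the body is a ball. The lower bounds and the last assertion hold for every connected interface that is not a torus, and for every torus whose principal curvatures do not satisfy one explicit identity. As an application, we determine which states in the domain of the generator can be brought to rest, in a long enough time, by interface forces in $L_2(0,T;H^{-1/2})$.}

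\section{Introduction}

An elastic body and the viscous fluid around it communicate only through their common boundary $\Gamma$. The regularity of the velocity on $\Gamma$ therefore governs both the well-posedness and the control theory of the coupled system. For a stationary interface, finite energy solutions were constructed by Barbu, Gruji\'c, Lasiecka and Tuffaha \cite{bglt}, on the basis of the hidden regularity of the elastic stress. Avalos and Triggiani \cite{at} developed a semigroup and spectral theory for the linear model.

The trace of the fluid velocity $u$ has since been estimated from above several times. Lasiecka and Tuffaha \cite{lt} proved a singular estimate, with a small loss of derivatives. Bucci and Lasiecka worked at the energy level, for the Stokes flow in \cite{bl1} and for the Oseen flow in \cite{bl2}. They split $u=u_1+u_2$, where $u_1$ is a Stokes flow which does not feel the solid, and showed that $u_2|_\Gamma\in L_p(0,T;L_2(\Gamma))$ for all finite $p$. They also estimated $u_t|_\Gamma$ for smoother data. Bucci \cite{bucci} obtained stronger results when the interface is dissipative. For the traces of the uncoupled Lam\'e system, see \cite{rv,fm}.

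The present paper asks how far the estimate of $u_2$ in \cite{bl2} can be improved, and answers with a lower bound. We exhibit an explicit space $X$, which does not depend on the material constants, such that
\[
\|u|_\Gamma\|_{X(0,T)}\simeq \dist(y_0,\sN_0)
\]
for large $T$ and for all finite energy states $y_0$ with the fluid initially at rest. (For such states $u=u_2$.) Here $\sN_0$ consists of the states for which the fluid stays at rest forever. For general data the $X$-norm of the trace bounds the state at time $T$, modulo the motions with zero trace. The only smooth connected interfaces left out are tori that satisfy the curvature identity \eqref{e:exceptional}. We do not know whether any such torus exists.

In one space dimension, Muha \cite{muha} obtained optimal regularity for the heat-wave system by reducing it to an equation on the interface, and Zhang and Zuazua \cite{zz1} proved observability from the outer boundary. In higher dimensions, high frequency waves are almost totally reflected and the energy does not decay uniformly \cite{zz2}, so the fluid receives very little from the solid. We are not aware of an earlier lower bound for the interface velocity in more than one dimension.

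Two difficulties have to be met. First, the response of the fluid depends strongly on the incoming wave. To leading order, a wave of unit energy and frequency $k$ produces an interface velocity of size $k^{-1/2}$ if it is a normally incident shear wave, and of size $k^{-1}$ if it is oblique or a pressure wave. Static deformations relax with no gain of regularity. The space $X$ accounts for all these regimes. Second, an incompressible fluid balances a uniform normal stress without moving. Thus the elastic stress can be recovered from $u|_\Gamma$ only up to a term $c(t)\nu$. This is the origin of the overdetermined eigenvalue problem in \cite{at}, and it is a non-compact obstruction. We remove it by a rigidity theorem for \emph{approximate} solutions of that problem. The theorem is a relative of the result of Berenstein and Yang \cite{by} on domains with infinitely many overdetermined Neumann eigenfunctions.

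Several ideas are borrowed. The frequency dependent boundary norm for the Stokes system, and its treatment by Rellich identities, are due to Shen \cite{shen}, who works with a different conormal derivative. Transport equations for semiclassical measures with boundary sources go back to G\'erard and Leichtnam \cite{gl}. We separate the parabolic and hyperbolic components up to compact terms, in the spirit of Lebeau and Zuazua \cite{lz}, and conclude by a compactness-uniqueness argument as in \cite{blr}.

\smallskip
The paper is organized as follows. Section~\ref{s:setting} introduces the model and states the results. Section~\ref{s:solid} proves the lower bound for a clamped solid. Section~\ref{s:impedance} estimates the force needed to impose a given interface velocity. Section~\ref{s:proof} contains the proof of the main theorem, and Section~\ref{s:control} the application to controllability.

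\section{The mathematical model, statement of the main result}\label{s:setting}

\subsection{The PDE problem}

Let $\Omega_s\Subset\Omega\subset\R^3$ be bounded domains of class $C^\infty$. We assume throughout that $\Omega_f=\Omega\setminus\overline{\Omega}_s$ and $\Gamma=\partial\Omega_s$ are connected, and we set $\Gamma_f=\partial\Omega$. The unit normal $\nu$ points out of the solid, and $n$ is the outer normal of $\Omega_f$. The system of \cite{bl2} is
\begin{equation}\label{e:pde}
\left\{\begin{aligned}
&u_t-\dv\epsilon(u)+\sL u+\nabla p=0,\quad \dv u=0 &&\text{in }\Omega_f,\\
&w_{tt}-\dv\sigma(w)=0&&\text{in }\Omega_s,\\
&u=0&&\text{on }\Gamma_f,\\
&w_t=u,\quad \sigma(w)\nu=\epsilon(u)\nu-p\nu&&\text{on }\Gamma,\\
&(u,w,w_t)|_{t=0}=y_0=(u_0,w_0,z_0).
\end{aligned}\right.
\end{equation}
Here $\epsilon$ is the symmetric gradient and $\sigma(w)=\lambda(\dv w)I+2\mu\epsilon(w)$, with constants $\lambda,\mu>0$. The Oseen term is $\sL u=(v\cdot\nabla)u+(u\cdot\nabla)v$, where $v\in C^\infty(\overline\Omega_f)$ is real and divergence free. We write $\Delta^*=\dv\sigma$.

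\subsection{Functional setting}

Functions are complex valued. We write $\|\cdot\|_r$ for $H^r$ norms on three-dimensional domains, $|\cdot|_r$ for the norm of $H^r(\Gamma)$, and $\langle\cdot,\cdot\rangle$ for the pairing on $\Gamma$. The projection
\[
\Pi g=g-|\Gamma|^{-1}\langle g,\nu\rangle\nu
\]
removes a uniform normal stress. It maps $H^r(\Gamma)$ onto $H^r_\circ=\{g\in H^r(\Gamma):\langle g,\nu\rangle=0\}$. Set
\begin{gather*}
H=\{u\in L_2(\Omega_f):\dv u=0,\ u\cdot n|_{\Gamma_f}=0\},\qquad
V=\{u\in H\cap H^1:u|_{\Gamma_f}=0\},\\
V_0=V\cap H^1_0(\Omega_f),\qquad
\sV=\{\phi\in H_0^1(\Omega):\dv\phi=0\text{ in }\Omega_f\}.
\end{gather*}
The traces on $\Gamma$ of $V$, and of $\sV$, fill $H^{1/2}_\circ$. The energy space is $Y=H\times H^1(\Omega_s)\times L_2(\Omega_s)$, and all distances are taken in $Y$. With
\[
a_f(u,\phi)=(\epsilon(u),\epsilon(\phi))_f+(\sL u,\phi)_f,\qquad a_s(w,\phi)=(\sigma(w),\epsilon(\phi))_s,
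\]
problem \eqref{e:pde} consists of the condition $u=w_t$ on $\Gamma$ and the equation
\begin{equation}\label{e:weak}
\frac{d}{dt}\big[(u,\phi)_f+(w_t,\phi)_s\big]+a_f(u,\phi)+a_s(w,\phi)=0\qquad\forall\phi\in\sV.
\end{equation}
Its solutions $y(t)=e^{\sA t}y_0$ form a $C_0$-semigroup on $Y$; see \cite{bglt,bl2}. The energy inequality gives $\|e^{-\gamma t}u\|_{L_2(0,\infty;V)}\lesssim\|y_0\|_Y$ for large $\gamma$. The \emph{mollified} solution $\int\rho_\varepsilon(r)y(t+r)\,dr$, with a mollifier $\rho_\varepsilon$ supported in $(0,\varepsilon)$, is smooth in time with values in $\sD(\sA)\subset V\times H^1\times H^1$.

Let $-A$ be the self-adjoint operator on $H$ defined by the form $(\epsilon(u),\epsilon(\phi))_f$ on $V$. The decomposition used in \cite{bl2} is
\[
u_1(t)=e^{At}u_0,\qquad u_2=u-u_1.
\]

\subsection{New results: the exact norm of the interface velocity}

For a bounded interval $I$ define
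\begin{align*}
X_1(I)&=\big\{f\in H^{1/2}(I;L_2(\Gamma))\cap L_2(I;H^1(\Gamma)):\ f\cdot\nu\in H^1(I;H^{-1}(\Gamma))\big\},\\
X_2(I)&=H^1(I;L_2(\Gamma))\cap L_2(I;H^{1/2}(\Gamma)),\\
X(I)&=X_1(I)+X_2(I),
\end{align*}
with their natural norms. Note that $H^1(I\times\Gamma)\subset X(I)\subset H^{1/2}(I\times\Gamma)$. We write $\|u\|_{X(I)}$ for the norm of $u|_\Gamma$, and give it the value $+\infty$ if $u|_\Gamma\notin X(I)$.

No norm of the trace can detect the closed invariant subspaces
\[
\sN=\{y_0\in Y: u|_\Gamma=0\text{ for a.e. }t>0\},\qquad \sN_0=\{y_0\in\sN:u_0=0\}.
\]
They contain the rigid displacements and, for a ball, the radial vibrations with fixed boundary.

\begin{definition}
The interface $\Gamma$ is \emph{exceptional} if there is a constant $\ell>0$ such that its principal curvatures (the eigenvalues of $d\nu$) satisfy
\begin{equation}\label{e:exceptional}
(1-\ell\kappa_1)(1-\ell\kappa_2)=-1\quad\text{at every point of }\Gamma.
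\end{equation}
\end{definition}

An exceptional surface has no umbilic point, so it is a torus by the Poincar\'e--Hopf theorem. Thus no interface of genus different from one is exceptional. Round tori are not exceptional either, since exactly one of their curvatures is constant.

\begin{theorem}[Main result]\label{t:main}
Let $y=(u,w,w_t)$ be the solution of \eqref{e:pde} with $y_0\in Y$, and let $0\le t_0<T$. The constants $C$ below do not depend on $y_0$.
\begin{enumerate}
\item One has $\|u_2\|_{X(0,T)}\le C\|y_0\|_Y$. If $t_0>0$, then $\|u\|_{X(t_0,T)}\le C\dist(y_0,\sN)$.
\end{enumerate}
Suppose moreover that $\Gamma$ is not exceptional. Then the following assertions hold, with a time $T_*$ that depends only on $\Omega_s,\lambda,\mu$.
\begin{enumerate}\setcounter{enumi}{1}
\item If $T-t_0>T_*$, then
\begin{equation}\label{e:lower}
\dist(y(T),\sN)\le C\|u\|_{X(t_0,T)}.
\end{equation}
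\item If $T>T_*$ and $u_0=0$, then
\begin{equation}\label{e:equiv}
C^{-1}\dist(y_0,\sN_0)\le\|u\|_{X(0,T)}\le C\dist(y_0,\sN_0).
\end{equation}
\item The space $\sN$ is finite dimensional if and only if $\Omega_s$ is not a ball.
\end{enumerate}
\end{theorem}

Assertion 1 contains the $L_p$ estimates of $u_2$ in \cite{bl2}, because $H^{1/2}(0,T)\subset L_p(0,T)$ for $p<\infty$. Assertion 3 shows that it is final. Indeed, if a seminorm of $u|_\Gamma$ is bounded by $\|y_0\|_Y$ for all data with $u_0=0$, then on these solutions it is bounded by the $X(0,T)$-norm. Nor can an individual solution be smoother in time on the interface than its state allows.

\begin{corollary}\label{c:converse}
Let $\Gamma$ be non-exceptional, $t_0>0$, $T-t_0>T_*$, and let $j\ge1$ be an integer. For every $y_0\in Y$,
\[
y_0\in\sD(\sA^j)+\sN\ \Longrightarrow\ \partial_t^ju|_\Gamma\in X(t_0,T)\ \Longrightarrow\ y(T)\in\sD(\sA^j)+\sN .
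\]
\end{corollary}

The lower bounds hold a fortiori with the norm of $H^1(I\times\Gamma)$. In the isotropic scale this exponent cannot be reduced in general.

\begin{proposition}\label{p:ball}
Let $\Omega_s$ be a ball. There are data $y_0^l$, $l\ge1$, with $u_0^l=0$ and $\|y^l_0\|_Y\simeq\dist(y_0^l,\sN_0)\simeq1$, such that
$\|u^l\|_{H^r((0,T)\times\Gamma)}\le C_{r,T}\,l^{r-1}$ for all $0\le r<1$ and $T>0$.
\end{proposition}

\subsection{Boundary traces for the elastic component}

We first recall some standard facts. Let $m$ be a smooth real vector field with $m=\nu$ on $\Gamma$. The Rellich identity gives, for $w\in H^2(\Omega_s)$,
\begin{equation}\label{e:rellich}
|\nabla w|_0^2\lesssim|w|_1^2+\|w\|_1^2+|\re(\Delta^*w,m\cdot\nabla w)_s|.
\end{equation}
Let $Dd$ solve $\Delta^*Dd=0$ with $Dd|_\Gamma=d$. By \eqref{e:rellich}, duality and Korn's inequality,
\begin{equation}\label{e:static}
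|\sigma(Dd)\nu|_{-1}\lesssim|d|_0,\qquad |d|_{1/2}\lesssim|\Pi\sigma(Dd)\nu|_{-1/2}+|d|_0 .
\end{equation}

A \emph{clamped wave} is a finite energy solution of $w_{tt}=\Delta^*w$, $w|_\Gamma=0$. Its energy norm $E(w)=(a_s(w,w)+\|w_t\|_0^2)^{1/2}$ is constant in time. It is the time derivative of the clamped wave $w^\flat=(\Delta^*)^{-1}w_t$, and on bounded intervals
\begin{equation}\label{e:hidden}
\|\sigma(w)\nu\|_{L_2(I;L_2(\Gamma))}+\|\sigma(w^\flat)\nu\|_{L_2(I;H^1(\Gamma))}\lesssim E(w).
\end{equation}
The first bound is the usual hidden regularity \cite[Ch.~IV]{lions}, which also allows a source in $L_1(I;L_2)$. The second follows by applying it to the derivatives of $w^\flat$ along vector fields tangent to $\Gamma$.

Let $S\subset L_2(\Omega_s)$ be the closed span of the solutions of the overdetermined problem
\begin{equation}\label{e:over}
-\Delta^*e=k^2e\ \text{ in }\Omega_s,\qquad e=0,\quad\Pi\sigma(e)\nu=0\ \text{ on }\Gamma\qquad(k>0).
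\end{equation}
The geometry enters Theorem~\ref{t:main} only through the following result.

\begin{proposition}\label{p:solid}
Let $\Gamma$ be non-exceptional. There is $T_0$ such that every clamped wave with values in $S^\perp$ satisfies
\begin{equation}\label{e:obs-solid}
E(w)^2\lesssim\int_0^{T_0}|\Pi\sigma(w)\nu|_0^2\,dt .
\end{equation}
Moreover, $\dim S=\infty$ if and only if $\Omega_s$ is a ball.
\end{proposition}

\section{A lower bound for the clamped solid}\label{s:solid}

Let $\mathcal E(k,\delta)$ be the span of the Dirichlet eigenfunctions of $-\Delta^*$ whose frequencies (the square roots of the eigenvalues) lie in $(k-\delta,k+\delta)$.

\begin{lemma}\label{l:measure}
Consider a sequence $z\in\mathcal E(k,\delta)$ along which $k\to\infty$, $\delta\to0$, $k\|z\|_0=1$ and $|\Pi\sigma(z)\nu|_0\to0$. Then $\liminf|\langle\sigma(z)\nu,\nu\rangle|>0$. Moreover, there is a finite measure $\mathfrak m$ on $\overline\Omega_s\times\mathbb S^2$ such that
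\begin{equation}\label{e:transport}
\int\xi\cdot\nabla_xq\,d\mathfrak m=\int_\Gamma\big[q(x,\nu)-q(x,-\nu)\big]\,d\Gamma\qquad\forall q\in C^1(\R^3\times\mathbb S^2).
\end{equation}
\end{lemma}

\begin{proof}
1. \emph{The normal derivative.} Put $F=(\Delta^*+k^2)z$. Elliptic regularity gives $\|z\|_j\lesssim k^{j-1}$ and $\|F\|_j=o(k^j)$ for every $j\ge0$. Let $\sT$ be a product of $j$ vector fields tangent to $\Gamma$. Then $\sT z=0$ on $\Gamma$ and $\|(\Delta^*+k^2)\sT z\|_0\lesssim k^j$. Apply \eqref{e:rellich} to $\sT z$, integrating the term $k^2\re(\sT z,m\cdot\nabla\sT z)_s$ by parts. This gives $|\nabla\sT z|_0\lesssim k^j$, and by induction $|\partial_\nu z|_j\lesssim k^j$. The multiplier $x\cdot\nabla z$ gives
\begin{equation}\label{e:pohozaev}
\int_\Gamma(x\cdot\nu)\,\sigma(z)\nu\cdot\partial_\nu\bar z\,d\Gamma=3k^2\|z\|_0^2-a_s(z,z)+o(1)=2+o(1).
\end{equation}
On $\Gamma$ we have $\sigma(z)\nu=\mu\partial_\nu z+(\lambda+\mu)(\nu\cdot\partial_\nu z)\nu$. Hence $|\sigma(z)\nu|_0\simeq1$, which proves the first claim. Along a subsequence $\partial_\nu z\to c\nu$ in $L_2(\Gamma)$, with a constant $c\neq0$. By interpolation,
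\[
\partial_\nu z=c\nu+r,\qquad |r|_j=o(k^j)\quad\forall j\ge0 .
\]

2. \emph{The boundary values of the divergence.} Let $\varphi=\dv z$, $h=\sqrt{\lambda+2\mu}/k$, $P=-h^2\Delta-1$ and $D_h=-ih\nabla$. Since $P\varphi=-k^{-2}\dv F$, for every multi-index $\alpha$ we have
\[
\|D_h^\alpha\varphi\|_0=O(1),\qquad\|D_h^\alpha P\varphi\|_0=o(h),\qquad|D_h^\alpha P\varphi|_0\to0 .
\]
On $\Gamma$, $\varphi=c+r\cdot\nu$ and $\curl z=\nu\times r$. Also $\Delta^*z=0$ on $\Gamma$, because $z$ is a finite sum of Dirichlet eigenfunctions. Thus $(\lambda+2\mu)\partial_\nu\varphi=\mu\,\nu\cdot\curl\curl z$, and the right-hand side is a first order tangential operator applied to $\nu\times r$. Therefore
\[
|\varphi-c|_j+|h\partial_\nu\varphi|_j=o(h^{-j})\qquad\forall j\ge0 .
\]
In normal coordinates, $(h\partial_\nu)^2\varphi+\varphi$ equals $-P\varphi$ plus terms that contain either a semiclassical tangential derivative or an extra factor $h$. By induction on $i$, the trace of $(h\partial_\nu)^i\varphi$ differs from the constant $c\cos^{(i)}(0)$ by $o(h^{-j})$ in $H^j(\Gamma)$, for all $j$. Let $Q=\sum q_\alpha(x)D_h^\alpha$ be a differential operator with smooth coefficients and symbol $q=\sum q_\alpha\xi^\alpha$. It follows that
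\begin{equation}\label{e:jets}
Q\varphi|_\Gamma\to\tfrac c2\big[q(x,\nu)+q(x,-\nu)\big]\quad\text{in }L_2(\Gamma).
\end{equation}

3. \emph{The measure.} Let $\varphi_\alpha$ be $D_h^\alpha\varphi$ extended by zero. Along a subsequence, $\varphi_0$ has a semiclassical measure $\mathfrak m_0$ \cite[Ch.~5]{zworski}. Since all traces of $D_h^\alpha\varphi$ are bounded in $L_2(\Gamma)$, the jump terms $D_{h,j}\varphi_\alpha-\varphi_{\alpha+e_j}$ are $O(h^{1/2})$ in the semiclassical space $H^{-1}_h(\R^3)$. For $\theta\in C_c^\infty(\R^3)$ equal to $1$ near $0$ and $R\ge1$, this gives
\[
\big\|\theta(D_h/R)(\varphi_\alpha-D_h^\alpha\varphi_0)\big\|_0\to0,\qquad
\limsup\big\|(1-\theta(D_h/R))\varphi_0\big\|_0\lesssim R^{-1}.
\]
As $P\varphi\to0$, the first relation shows that $\mathfrak m_0$ is carried by $\overline\Omega_s\times\mathbb S^2$. The two together show that $(Q\varphi,\varphi)_s\to\int q\,d\mathfrak m_0$ for every $Q$ as above. By Green's formula and step 2,
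\[
\frac ih([P,Q]\varphi,\varphi)_s=\langle\nu\cdot D_hQ\varphi,\varphi\rangle+o(1).
\]
The left-hand side tends to $2\int\xi\cdot\nabla_xq\,d\mathfrak m_0$. By \eqref{e:jets}, the right-hand side tends to $\frac12|c|^2\int_\Gamma[q(x,\nu)-q(x,-\nu)]\,d\Gamma$. So $\mathfrak m=4|c|^{-2}\mathfrak m_0$ satisfies \eqref{e:transport} for $q$ polynomial in $\xi$, and then for all $q$ by density.
\end{proof}

\begin{lemma}\label{l:rigid}
If a finite measure on $\overline\Omega_s\times\mathbb S^2$ satisfies \eqref{e:transport}, then $\Gamma$ is a sphere or is exceptional.
\end{lemma}

\begin{proof}
Let $N^\pm=\{(x',\pm\nu(x')):x'\in\Gamma\}$. For $x\in\Gamma$ put $\rho(t)=(x-t\nu(x),-\nu(x))$. Let $\ell(x)>0$ be the largest number such that $x-t\nu(x)\in\overline\Omega_s$ for $0\le t\le\ell(x)$. At a point of $N^-$ the ray enters $\overline\Omega_s$ transversally, and at a point of $N^+$ it leaves transversally. Both sets are closed. We can therefore choose $t_-<0$ close to $0$ and $t_+>\ell(x)$ close to $\ell(x)$ with these properties:
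\begin{itemize}
\item the points $x-t_\pm\nu(x)$ lie outside $\overline\Omega_s$;
\item on $[t_-,t_+]$, the curve $\rho$ meets $N^-$ only at $t=0$, and meets $N^+$ at most at $t=\ell(x)$.
\end{itemize}
Take $q(x',\xi)=a(x',\xi)\,\theta((x'-x)\cdot\xi)$. Here $a\ge0$ is a smooth function of the oriented line through $x'$ with direction $\xi$, positive at the line of $\rho$ and supported near it. The function $\theta\geq0$ equals $1$ on $[t_-,t_+]$ and has a slightly larger support. Then $\xi\cdot\nabla_{x'}q=a\theta'$ vanishes on $\overline\Omega_s\times\mathbb S^2$, and \eqref{e:transport} gives
\begin{equation}\label{e:balance}
\int_\Gamma q(x',\nu(x'))\,d\Gamma=\int_\Gamma q(x',-\nu(x'))\,d\Gamma>0 .
\end{equation}
Shrinking the support of $a$, we find $\rho(\ell(x))\in N^+$. In other words, $\iota(x)=x-\ell(x)\nu(x)$ lies on $\Gamma$ and $\nu(\iota(x))=-\nu(x)$.

The number $\ell(x)$ is the only $t\geq0$ such that $\rho(t)\in N^+$ and the segment from $x$ to $x-t\nu(x)$ lies in $\overline\Omega_s$. Thus the bounded function $\ell$ has closed graph and is continuous. It is smooth by the implicit function theorem, and $\iota$ is a smooth involution. The differential $d\iota=I-\ell\,d\nu-\nu\,d\ell$ takes values orthogonal to $\nu$. Hence $d\ell=0$, and $\ell$ is constant.

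When the support of $a$ is small, the two integrals in \eqref{e:balance} extend over small neighbourhoods of $\iota(x)$ and of $x$. Changing variables in the first, we get
\[
\int a(x',-\nu(x'))\,\big(|\det d\iota(x')|-1\big)\,d\Gamma=0,
\]
with the integral taken near $x$. Shrinking the support again gives $|\det d\iota(x)|=1$. Since $\Gamma$ is connected, $(1-\ell\kappa_1)(1-\ell\kappa_2)$ is identically $-1$ or identically $1$.

In the first case $\Gamma$ is exceptional. In the second case, consider a point of $\Gamma$ farthest from the origin. There $\kappa_1,\kappa_2>0$, so both factors are smaller than $1$, and hence both are negative. They never vanish, so $\kappa_1,\kappa_2>1/\ell$ everywhere. Thus $\Gamma$ is strictly convex, and the identity becomes $1/\kappa_1+1/\kappa_2=\ell$. The support function $s$ of $\Omega_s$ then solves $\Delta_{\mathbb S^2}s+2s=\ell$. So $s-\ell/2$ is linear, and $\Omega_s$ is a ball.
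\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:solid}]
We use the wave packet criterion of \cite[Theorem~1.3]{rttt}. It concerns a unitary group whose generator has compact resolvent, with an admissible observation operator $C$. The pair is exactly observable in some time if and only if there is $\delta>0$ such that $\|Cx\|\ge\delta\|x\|$ whenever the spectrum of $x$ lies in an interval of length $2\delta$. For clamped waves in $S^\perp$, admissibility is \eqref{e:hidden}. It therefore suffices to find $\delta>0$ such that
\[
|\Pi\sigma(z)\nu|_0\ge\delta k\|z\|_0\qquad\text{for all }k>0\text{ and }z\in\mathcal E(k,\delta)\cap S^\perp.
\]
Suppose that this fails along a sequence $\delta\to0$. The map $\Pi\sigma(\cdot)\nu$ is injective on the part of each eigenspace orthogonal to $S$, so $k\to\infty$. By Lemmas~\ref{l:measure} and~\ref{l:rigid}, $\Omega_s$ is a ball, and $\langle\sigma(z)\nu,\nu\rangle\ne0$ eventually.

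On a ball, averaging over rotations is an orthogonal projection. It commutes with $\Delta^*$ and preserves $\langle\sigma(z)\nu,\nu\rangle$. The average of $z$ is a sum of radial eigenfunctions, and these solve \eqref{e:over}. As $z\perp S$, the average vanishes. This contradiction proves \eqref{e:obs-solid}.

If $\dim S=\infty$, the two lemmas apply to a sequence of solutions of \eqref{e:over}, so $\Omega_s$ is a ball. The radial eigenfunctions give the converse.
\end{proof}

\section{The impedance of the interface}\label{s:impedance}

In this section $a_f$ denotes either the Oseen form or its adjoint. In both cases
\[
a_f(u,\phi)=(\epsilon(u),\epsilon(\phi))_f+(Mu,\phi)_f+\langle\beta u,\phi\rangle .
\]
For the Oseen form $M=\sL$ and $\beta=0$. For the adjoint $Mu=-(v\cdot\nabla)u+(\nabla v)^Tu$ and $\beta=-v\cdot\nu$.

Let $\zeta=\gamma+i\tau$ with $\gamma\ge1$ large, and let $f\in H^{1/2}_\circ$. Define $U_\zeta f\in V$ and $W_\zeta f\in H^1(\Omega_s)$, both with trace $f$ on $\Gamma$, by
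\[
\zeta(U_\zeta f,\phi)_f+a_f(U_\zeta f,\phi)=0\quad\forall\phi\in V_0,\qquad \zeta^2W_\zeta f=\Delta^*W_\zeta f .
\]
The force needed to impose the velocity $f$ is $Zf=Z_1f+\Pi Z_2f\in H_\circ^{-1/2}$, where
\[
\langle Z_1f,\phi\rangle=\zeta(U_\zeta f,\phi)_f+a_f(U_\zeta f,\phi)\quad\forall\phi\in V,\qquad Z_2f=\zeta^{-1}\sigma(W_\zeta f)\nu .
\]
The operator $Z_2$ is defined on all of $H^{1/2}(\Gamma)$. It satisfies
\begin{equation}\label{e:solid-energy}
\re\langle Z_2f,f\rangle=\gamma\big(\|W_\zeta f\|_0^2+|\zeta|^{-2}a_s(W_\zeta f,W_\zeta f)\big).
\end{equation}
By Korn's inequality,
\begin{equation}\label{e:coercive}
\re\langle Zf,f\rangle\gtrsim\|U_\zeta f\|_1^2+\|\zeta^{-1}W_\zeta f\|_1^2+\|W_\zeta f\|_0^2 ,
\end{equation}
so $Z:H_\circ^{1/2}\to H_\circ^{-1/2}$ is invertible. Following \cite{shen}, we set
\[
[f]_\zeta=|f|_1+|\zeta|^{1/2}|f|_0+|\zeta|\,|f\cdot\nu|_{-1}.
\]

\begin{lemma}\label{l:impedance}
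Fix $\gamma$ large enough. Then $Z$ maps $H^1_\circ$ onto $H^0_\circ$ and, uniformly in $\tau$,
\begin{equation}\label{e:Z}
|Zf|_0\simeq[f]_\zeta,\qquad |Z_2f|_0\lesssim|f|_0+|\zeta|^{-1}|f|_1 .
\end{equation}
\end{lemma}

\begin{proof}
In steps 1--3 we take $\beta=0$ and prove that $|Z_1f|_0\simeq[f]_\zeta$. All constants in steps 1--4 are uniform for large $\gamma$. By elliptic regularity, $f$ is smooth if and only if $g=Z_1f$ is smooth. So it suffices to treat smooth $f$; surjectivity then follows by density.

1. \emph{Three identities.} Let $u=U_\zeta f$, so that $\zeta u-\frac12\Delta u+Mu+\nabla p=0$ and $g=\Pi(\epsilon(u)n-pn)$. Normalize $p$ to have mean zero on $\partial\Omega_f$, and let $\|\cdot\|_\partial$ be the norm of $L_2(\partial\Omega_f)$. Put
\[
K=|\zeta|\,\|u\|_0^2+\|u\|_1^2,\qquad B=|f|_1+|\zeta|^{1/4}K^{1/2}.
\]
The trace inequality and the energy identity give
\begin{equation}\label{e:f1}
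|f|_{1/2}^2+|\zeta|^{1/2}|f|_0^2\lesssim K\lesssim|\langle g,f\rangle| .
\end{equation}
Next multiply the equation by $m\cdot\nabla\bar u$, where now $m=n$ on $\partial\Omega_f$. Since $\dv u=0$, the quantity $n\cdot\partial_nu$ is bounded by tangential derivatives of $u$. We obtain
\[
\|\nabla u\|_\partial^2\lesssim|f|_1^2+|\zeta|^{1/2}K+\|p\|_\partial|f|_1+\|p\|_0\|u\|_1 .
\]
Testing the equation with $\nabla q$, where $\Delta q=p$ and $q|_{\partial\Omega_f}=0$, gives $\|p\|_0\lesssim\|p\|_\partial+\|u\|_1$. Hence
\begin{equation}\label{e:f2}
\|\nabla u\|_\partial^2\lesssim B^2+B\|p\|_\partial .
\end{equation}
Finally test with $\nabla q$ for a harmonic function $q$. The term $(\Delta u,\nabla q)_f$ equals $-\int_{\partial\Omega_f}(n\times\curl u)\cdot\nabla\bar q$, and so
\begin{equation}\label{e:f3}
\Big|\zeta\int_\Gamma(f\cdot n)\bar q+\int_{\partial\Omega_f}p\,\partial_n\bar q\Big|\lesssim(\|\nabla u\|_\partial+B)\|q\|_{H^1(\partial\Omega_f)} .
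\end{equation}

2. \emph{The upper bound.} In \eqref{e:f3} choose $q$ with $\partial_nq=p$ and $\|q\|_{H^1(\partial\Omega_f)}\lesssim\|p\|_\partial$. Together with \eqref{e:f2}, this gives
\begin{equation}\label{e:f4}
\|p\|_\partial+\|\nabla u\|_\partial\lesssim|\zeta|\,|f\cdot\nu|_{-1}+B .
\end{equation}
By \eqref{e:f1}, it follows that $|g|_0\lesssim[f]_\zeta+(|g|_0[f]_\zeta)^{1/2}$. Thus $|g|_0\lesssim[f]_\zeta$.

3. \emph{The lower bound.} From \eqref{e:f1} we get $|\zeta|^{1/2}|f|_0+|\zeta|^{1/4}K^{1/2}\lesssim|g|_0$. The $H^2$ estimate for the stationary Stokes system, with no-slip condition on $\Gamma_f$ and prescribed stress on $\Gamma$, then yields
\[
|f|_{3/2}\lesssim|g|_{1/2}+\|\zeta u+Mu\|_0\lesssim|g|_{1/2}+|\zeta|^{1/4}|g|_0 .
\]
Let $J=(|\zeta|-\Delta_\Gamma)^{1/2}$ act on Cartesian components. We have shown that $|J^{3/2}f|_0\lesssim|J^{1/2}g|_0$, and \eqref{e:f1} says that $|J^{1/2}f|_0\lesssim|J^{-1/2}g|_0$. Both bounds remain true if a multiple of $\nu$ is added to $g$. Interpolating the map $Z_1^{-1}\Pi$ gives $|f|_1\lesssim|g|_0$. Hence $B\lesssim|g|_0$.

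Now use \eqref{e:f3} with arbitrary Dirichlet data on $\Gamma$ and with $\partial_nq=0$ on $\Gamma_f$. Then $\|q\|_{H^1(\partial\Omega_f)}+|\partial_nq|_0\lesssim|q|_1$ and $\int_\Gamma\partial_nq=0$. On $\Gamma$, $p$ differs from $n\cdot\epsilon(u)n-g\cdot n$ by a constant. Using \eqref{e:f2} and \eqref{e:f4}, we find
\[
|\zeta|\,|f\cdot\nu|_{-1}\lesssim|g|_0+\|\nabla u\|_\partial\lesssim|g|_0+\big(|g|_0\,|\zeta|\,|f\cdot\nu|_{-1}\big)^{1/2}.
\]
This proves $[f]_\zeta\lesssim|g|_0$.

4. \emph{The solid.} Let $W=W_\zeta f$ and $K'=|\zeta|^2\|W\|_0^2+\|W\|_1^2$. By \eqref{e:solid-energy}, $\gamma K'\lesssim|\zeta|\,|f|_0|\nabla W|_0$. Write $\zeta^2=\gamma^2-\tau^2+2i\gamma\tau$ and integrate the contribution of the real part by parts. This gives
\[
|\re(\zeta^2W,m\cdot\nabla W)_s|\lesssim|\zeta|^2|f|_0^2+\gamma K' .
\]
Then \eqref{e:rellich} yields $|\nabla W|_0\lesssim|f|_1+|\zeta|\,|f|_0$, which is the second estimate in \eqref{e:Z}.

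5. \emph{Conclusion.} We have $|Z_2f|_0+|\beta f|_0\lesssim\gamma^{-1/2}[f]_\zeta$. For large $\gamma$, $Z$ is therefore a small perturbation of the isomorphism studied in steps 1--3.
\end{proof}

From now on $\gamma$ is fixed. The adjoint $Z^*$ is the impedance of the adjoint form at $\bar\zeta$, so the lemma applies to it as well. By duality, for $f$ and $\psi$ of zero flux and $g\in H^{-1/2}_\circ$,
\begin{equation}\label{e:dual}
|\langle Zf,\psi\rangle|\lesssim|f|_0\big(|\psi|_1+|\zeta|\,|\psi|_0\big),\qquad|Z^{-1}g|_0\lesssim|g|_{-1}.
\end{equation}
The first bound also holds with the roles of $f$ and $\psi$ exchanged. Interpolation gives
\begin{equation}\label{e:half}
|\langle Zf,\psi\rangle|\lesssim\big(|f|_{1/2}+|\zeta|^{1/2}|f|_0\big)\big(|\psi|_{1/2}+|\zeta|^{1/2}|\psi|_0\big).
\end{equation}
In the same way, with $\Lambda=(1-\Delta_\Gamma)^{1/2}$,
\begin{equation}\label{e:dual2}
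\big|(1+\Lambda/|\zeta|)^{-1}Z_2f\big|_0\lesssim|f|_0,\qquad|Z_2f|_{-1/2}\lesssim|f|_{1/2}.
\end{equation}

\section{Proof of the main result}\label{s:proof}

Throughout this section $f=u|_\Gamma$, and a hat denotes the Laplace transform on the line $\re\zeta=\gamma$.

\subsection{The upper bound}

\begin{proof}[Proof of assertion 1]
Let $d=w_0|_\Gamma$, and let $w^c$ be the clamped wave with data $(w_0-Dd,z_0)$. Put $g_2=\sigma(w^c)\nu$ and $g_3=\sigma(Dd)\nu$. Then $\hat w=\hat w^c+\zeta^{-1}Dd+\zeta^{-1}W_\zeta\hat f$, so that
\begin{equation}\label{e:stress}
\sigma(\hat w)\nu=\hat g_2+\zeta^{-1}g_3+Z_2\hat f .
\end{equation}
Let $u^\natural$ be the stress-free Oseen flow, defined by $(u_t^\natural,\phi)_f+a_f(u^\natural,\phi)=0$ for $\phi\in V$ and $u^\natural(0)=u_0$. Let $f^\natural$ be its trace. Since $\hat u-\hat u^\natural=U_\zeta(\hat f-\hat f^\natural)$, equation \eqref{e:weak} becomes
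\begin{equation}\label{e:interface}
Z(\hat f-\hat f^\natural)=-\Pi R,\qquad R=\hat g_2+\zeta^{-1}g_3+Z_2\hat f^\natural .
\end{equation}
We claim that
\[
\int_\R\big|(1+\Lambda/|\zeta|)^{-1}R\big|_0^2\,d\tau\lesssim\|y_0\|_Y^2 .
\]
For the first term of $R$ this follows from \eqref{e:hidden}. For the third it follows from \eqref{e:dual2} and the energy inequality. For the second, the spectral theorem gives $\int|(|\zeta|+\Lambda)^{-1}g_3|_0^2\,d\tau\lesssim|g_3|_{-1/2}^2$.

Split $R=R'+R''$ with $R'=\mathbf 1_{\{\Lambda\le|\zeta|\}}R$. By \eqref{e:Z} and \eqref{e:dual},
\[
\int_\R\Big([Z^{-1}\Pi R']_\zeta^2+|\zeta|^2|Z^{-1}\Pi R''|_0^2\Big)d\tau\lesssim\int_\R\Big(|R'|_0^2+|\zeta|^2|R''|_{-1}^2\Big)d\tau\lesssim\|y_0\|_Y^2 .
\]
By Plancherel's theorem, $f-f^\natural=f_1+f_2$ with $f_1\in X_1(0,T)$ and $f_2\in H^1(0,T;L_2(\Gamma))$. The functions $f$, $f^\natural$ and $f_1$ are bounded in $L_2(0,T;H^{1/2}(\Gamma))$, hence so is $f_2$. Thus $\|f-f^\natural\|_{X(0,T)}\lesssim\|y_0\|_Y$.

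The difference $r=u^\natural-u_1$ solves $r_t=Ar-P_H\sL u^\natural$ with $r(0)=0$, where $P_H$ is the orthogonal projection onto $H$. By maximal regularity, $r$ is bounded in $H^1(0,T;H)\cap L_2(0,T;H^2(\Omega_f))$. Its trace is then bounded in $X_1(0,T)$, since the normal trace maps $H$ into $H^{-1/2}(\Gamma)$. This proves the estimate of $u_2$.

For $t\ge t_0>0$, $u_1$ is smooth in time with values in $V$. So $\|u\|_{X(t_0,T)}\lesssim\|y_0\|_Y$. The left-hand side does not change if an element of $\sN$ is subtracted from $y_0$.
\end{proof}

Note that \eqref{e:stress} and \eqref{e:dual2} also recover the bound of \cite{bglt},
\begin{equation}\label{e:stress-bound}
\|\sigma(w)\nu\|_{L_2(0,T;H^{-1/2}(\Gamma))}\lesssim\|y_0\|_Y .
\end{equation}

\subsection{Motions with a clamped interface}

We now assume that $\Gamma$ is not exceptional. In this subsection, and in the proofs of assertions 2 and 4, $a_f$ may again be the Oseen form or its adjoint.

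We first split off the overdetermined modes. One has $Y=Y_S\oplus Y'$, where
\begin{align*}
Y_S&=\{0\}\times(S\cap H_0^1(\Omega_s))\times S\subset\sN_0,\\
Y'&=\{(u,w,z)\in Y:\ a_s(w,e)=(z,e)_s=0\text{ for all solutions $e$ of \eqref{e:over}}\}.
\end{align*}
If $e$ solves \eqref{e:over} and $z\in H^1(\Omega_s)$ has zero flux through $\Gamma$, then $a_s(z,e)=k^2(z,e)_s$. Along a solution we therefore have
\[
\frac d{dt}(w_t,e)_s=-a_s(w,e),\qquad\frac d{dt}a_s(w,e)=k^2(w_t,e)_s,
\]
so $Y'$ is invariant. Likewise $(\zeta^2+k^2)(W_\zeta f,e)_s=0$, and hence
\begin{equation}\label{e:inY}
(U_\zeta f,\zeta^{-1}W_\zeta f,W_\zeta f)\in Y'\qquad\forall f\in H^{1/2}_\circ .
\end{equation}

A \emph{clamped motion} is a function $y^c=(u^c,\,w^c+Dd,\,w^c_t)$ of the following kind. The function $w^c$ is a clamped wave, and $d\in H^{1/2}(\Gamma)$ is constant in time. The function $u^c$ is an orbit of the analytic semigroup on $\{u\in H:u\cdot\nu|_\Gamma=0\}$ defined by the form $a_f$ on $V_0$. If $p^c$ is its pressure, the \emph{reaction} of the motion is
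\[
G=g_1+\Pi g_2+\Pi g_3,\qquad g_1=\Pi(\epsilon(u^c)n-p^cn),\quad g_2=\sigma(w^c)\nu,\quad g_3=\sigma(Dd)\nu .
\]
A clamped motion satisfies \eqref{e:weak} with right-hand side $\langle G,\phi\rangle$. The function $g_1$ is analytic on $(0,\infty)$ with values in $L_2(\Gamma)$. By mollification, a solution of \eqref{e:weak} with $f=0$ on $(0,T)$ is a clamped motion on $[0,T]$ with zero reaction.

\begin{lemma}\label{l:unique}
Let $y^c$ be a clamped motion in $Y'$ whose reaction vanishes on $(0,T_0+2)$. Then $y^c(0)\in\sN$, and $y^c(t)=e^{\sA t}y^c(0)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For $j\ge1$ we have $\partial_t^j\Pi g_2=-\partial_t^jg_1$ on $(0,T_0+2)$. Near $[1,T_0+1]$ this function is bounded in $L_2(\Gamma)$ by $C^{j+1}j!$. Apply \eqref{e:obs-solid} on that interval to the time mollifications of $\partial_t^jw^c$. It gives $E(\partial_t^jw^c)\lesssim C^{j+1}j!$. Since the energy is conserved, $w^c$ is analytic on $\R$ with values in $H^2(\Omega_s)$. Therefore $G$ is analytic on $(0,\infty)$ and vanishes there. So $y^c$ solves \eqref{e:weak}, with zero interface velocity.
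\end{proof}

Let $I=(0,T_0+4)$. Fix $\chi\in C_c^\infty(2,T_0+4)$ with $\chi\ge0$ and $\chi=1$ on $[3,T_0+3]$. We measure reactions in the weak norm
\[
\|G\|_*=\sup_\psi\Big|\int_I\langle G,\psi\rangle\,dt\Big|+\Big|\int_I\chi G\,dt\Big|_{-1/2}.
\]
The supremum is over $\psi\in C_c^\infty(I\times\Gamma)$ with $\|\psi\|_{L_2(\R;L_2(\Gamma))}+\|\psi\|_{H^{-1}(\R;H^1(\Gamma))}\le1$.

\begin{lemma}\label{l:clamped}
There is a finite dimensional space $F\subset\sN\cap Y'$ such that every clamped motion $y^c\in C^\infty(\bar I;Y')$ satisfies $\dist(y^c(2),F)\lesssim\|G\|_*$.
\end{lemma}

\begin{proof}
1. \emph{The wave.} Put $E=E(w^c)$ and $\psi=\chi\Pi g_2$; this function is smooth. Since $g_2=\partial_t\sigma(w^{c\,\flat})\nu$, estimate \eqref{e:hidden} gives
\[
\|\psi\|_{L_2(\R;L_2)}+\|\psi\|_{H^{-1}(\R;H^1)}+\Big|\int\psi\,dt\Big|_1\lesssim E .
\]
By \eqref{e:obs-solid}, $E^2\lesssim\int\langle G-g_1-\Pi g_3,\psi\rangle\,dt$. On the support of $\chi$, parabolic smoothing gives $|g_1|_0\lesssim\|u^c(2)\|_0$. Using \eqref{e:static}, we obtain
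\begin{equation}\label{e:c1}
E\lesssim\|G\|_*+\|u^c(2)\|_0+|d|_0 .
\end{equation}

2. \emph{The static part.} Integrate $\Pi g_3=G-g_1-\Pi g_2$ against $\chi$. By \eqref{e:static} and \eqref{e:hidden},
\begin{equation}\label{e:c2}
|d|_{1/2}\lesssim\|G\|_*+\|u^c(2)\|_0+E+|d|_0 .
\end{equation}

3. \emph{The fluid.} Extend $v$, and with it $M$, smoothly to $\overline\Omega$. Fix a ball $\omega\Subset\Omega_s$. We use the following known inequality. If $\vartheta_t-\frac12\Delta\vartheta+M\vartheta+\nabla\pi=0$ and $\dv\vartheta=0$ in $\Omega$, with $\vartheta|_{\partial\Omega}=0$, then
\begin{equation}\label{e:carleman}
\|\vartheta(1)\|_{L_2(\Omega)}\lesssim\|\vartheta\|_{L_2(0,1;H^1(\omega))}.
\end{equation}
For $M=\sL$ it follows from the Carleman estimate \cite[Theorem~2]{cipy} and the energy inequality. For the adjoint, $M\vartheta$ equals $-(\nabla\vartheta+\nabla\vartheta^T)v$ up to a gradient, and it follows from \cite[Theorem~1]{fgip}.

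Let $\phi_1\in V_0$ with $\|\phi_1\|_1\le1$, extended by zero to $\Omega$. By duality, \eqref{e:carleman} provides a source, bounded in $L_2(0,1;H^{-1}(\Omega))$ and supported in $\bar\omega$, such that the solution $\phi$ of the backward adjoint system in $\Omega$ with $\phi(1)=\phi_1$ satisfies $\phi(0)=0$. Test its equation with $u^c$, extended by zero. This gives
\begin{equation}\label{e:c-dual}
(u^c(1),\phi_1)_f=\int_0^1\langle g_1,\psi\rangle\,dt,\qquad\psi=\phi|_\Gamma .
\end{equation}
Let $\sK$ be the set of these traces $\psi$. The functions $\phi$ are bounded in $L_2(0,1;H^1_0(\Omega))$. By the Aubin--Lions lemma they are precompact in $L_2((0,1)\times\Omega)$. Since $|\psi|_0^2\lesssim\|\phi\|_0\|\phi\|_1$, the set $\sK$ is precompact in $L_2((0,1)\times\Gamma)$.

The set $\sK$ is also bounded in $L_2(0,1;H^1(\Gamma))$. Indeed, outside $\bar\omega$ the vorticity $\curl\phi$ solves a backward heat equation, with source in $L_2(0,1;H^{-1})$ and final datum in $L_2$. Multiplying by a cutoff, we see that it is bounded in $L_2(0,1;H^1)$ near $\Gamma$. As $\dv\phi=0$, the function $\phi$ is bounded in $L_2(0,1;H^2)$ near $\Gamma$.

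Insert $g_1=G-\Pi g_2-\Pi g_3$ in \eqref{e:c-dual}. By smoothing, $\|u^c(2)\|_0\lesssim\|u^c(1)\|_{V_0'}$. Therefore
\begin{equation}\label{e:c3}
\|u^c(2)\|_0\lesssim\|G\|_*+\mathfrak p,\qquad\mathfrak p:=|d|_0+\sup_{\psi\in\sK}\Big|\int_0^1\langle g_2,\psi\rangle\,dt\Big| .
\end{equation}

4. \emph{Conclusion.} The state $y^c(2)$ determines $d$ and $w^c$ for all times. By \eqref{e:hidden} and the precompactness of $\sK$, $\mathfrak p$ is a compact seminorm of $y^c(2)$. Estimates \eqref{e:c1}, \eqref{e:c2} and \eqref{e:c3} give
\[
\|y^c(2)\|_Y\lesssim\|G\|_*+\mathfrak p .
\]
Complete the space of pairs $(y^c(2),G)$ in the norm $\|y^c(2)\|_Y+\|G\|_*$. The last estimate persists. By Peetre's lemma, the projection onto the second component has closed range and a finite dimensional kernel $F\times\{0\}$. Hence $\dist(y^c(2),F)\lesssim\|G\|_*$.

As a distribution on $(2,T_0+4)\times\Gamma$, the reaction depends continuously on $y^c(2)$. So the clamped motion that starts from an element of $F$ has zero reaction for a time $T_0+2$. Lemma~\ref{l:unique} gives $F\subset\sN$.
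\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of assertion 2]
Set $T_*=T_0+6$. We prove a slightly stronger statement: there is a finite dimensional space $F_T\subset\sN\cap Y'$, depending on $T-t_0$, such that
\begin{equation}\label{e:strong}
\dist(y(T),F_T)\lesssim\|u\|_{X(t_0,T)}\qquad\forall y_0\in Y'.
\end{equation}
This implies \eqref{e:lower}, because $Y_S\subset\sN$.

For small $\varepsilon$, the trace of the mollified solution has norm at most $\|u\|_{X(t_0,T)}$ in $X(t_0,t_0+T_*)$. So we may assume that $y$ is smooth in time. Translate time so that this interval becomes $I'=(-1,T_0+5)$, and write $\|f\|_X=\|f\|_{X(I')}$. Take $\eta\in C_c^\infty(I')$ with $\eta=1$ on $I$. The projection $\Pi$ is bounded on $X_1$ and on $X_2$. Hence $\eta f=f_1+f_2$, where the $f_i$ have compact support and zero flux, and
\begin{equation}\label{e:split}
\int_\R\Big([\hat f_1]_\zeta^2+|\zeta|^2|\hat f_2|_0^2+|\hat f_2|_{1/2}^2\Big)d\tau\lesssim\|f\|_X^2 .
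\end{equation}
Define $y^\sharp$ and $G$ by
\[
\hat y^\sharp=\big(U_\zeta\widehat{\eta f},\ \zeta^{-1}W_\zeta\widehat{\eta f},\ W_\zeta\widehat{\eta f}\big),\qquad\hat G=-Z\widehat{\eta f}.
\]
By \eqref{e:coercive}, \eqref{e:half} and \eqref{e:inY}, $y^\sharp$ is smooth in time with values in $Y'\cap(V\times H^1\times H^1)$, and
\begin{equation}\label{e:forced}
\|y^\sharp\|_{L_2(I;Y)}\lesssim\|f\|_X .
\end{equation}
It has interface velocity $\eta f$ and solves \eqref{e:weak} with right-hand side $-\langle G,\phi\rangle$. Thus $y^c=y-y^\sharp$ is a clamped motion on $\bar I$ with reaction $G$.

We claim that $\|G\|_*\lesssim\|f\|_X$. For a test function $\psi$, let $\Psi$ be the Fourier transform in time of $e^{\gamma t}\Pi\psi$. Use Plancherel's theorem, then \eqref{e:Z} for $f_1$ and \eqref{e:dual} for $f_2$:
\[
\Big|\int\langle G,\psi\rangle\,dt\Big|\lesssim\int_\R\big([\hat f_1]_\zeta+|\zeta|\,|\hat f_2|_0\big)\big(|\Psi|_0+|\zeta|^{-1}|\Psi|_1\big)\,d\tau .
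\]
By \eqref{e:split}, this bounds the first term of $\|G\|_*$. The second term is bounded by taking $\psi=\chi(t)a$ with $a\in H^{1/2}(\Gamma)$ and using \eqref{e:half}.

Lemma~\ref{l:clamped} now provides $y_*\in F$ with $\|y^c(2)-y_*\|_Y\lesssim\|f\|_X$. The clamped and the coupled evolutions of $y_*$ coincide, so
\[
\|y^c(t)-e^{\sA(t-2)}y_*\|_Y\lesssim\|f\|_X\qquad(2\le t\le3).
\]
By \eqref{e:forced}, the same bound holds for $y(t)-e^{\sA(t-2)}y_*$ at some $t\in(2,3)$. The semigroup carries it to the final time. In the original time variable this is \eqref{e:strong}, with $F_T=e^{\sA(T-t_0-3)}F$.
\end{proof}

\begin{proof}[Proof of assertion 3]
If $u_0=0$, then $u=u_2$, and the upper bound follows from assertion 1. Suppose that the lower bound fails. Then there are unit vectors $y_0^j\in Y'$, orthogonal to $\sN_0\cap Y'$, with $u_0^j=0$ and $f^j\to0$ in $X(0,T)$. Any weak limit point has zero trace on $(0,T)$. By Lemma~\ref{l:unique} it lies in $\sN_0\cap Y'$, so it is zero. Thus $y_0^j\rightharpoonup0$ and $y^j(T)\rightharpoonup0$. Since $F_T$ is finite dimensional, \eqref{e:strong} gives $y^j(T)\to0$ strongly.

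The energy identity of the solid reads
\[
\Big[\|w^j_t\|_0^2+a_s(w^j,w^j)\Big]_0^T=2\re\int_0^T\langle\sigma(w^j)\nu,f^j\rangle\,dt .
\]
The right-hand side tends to zero, by \eqref{e:stress-bound} and the inclusion $X(0,T)\subset L_2(0,T;H^{1/2}(\Gamma))$. Also $\|w_0^j\|_0\to0$, by compactness. Korn's inequality gives $y_0^j\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of assertion 4]
By \eqref{e:strong}, $e^{\sA T}$ maps $\sN\cap Y'$ into $F_T$. It is injective there, because clamped waves are reversible and analytic semigroups are injective. So $\sN\cap Y'$ is finite dimensional. Since $\sN=Y_S\oplus(\sN\cap Y')$, the assertion follows from Proposition~\ref{p:solid}. The same decomposition shows that
\begin{equation}\label{e:onto}
e^{\sA t}\sN=\sN\qquad\forall t\ge0 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:converse}]
The first implication is assertion 1, applied to $\sA^jy_0$ for $y_0\in\sD(\sA^j)$. For the second we may take $y_0\in Y'$. Choose $T'\in(t_0+T_*,T)$ and let $y_\varepsilon$ be the mollified solution. By \eqref{e:strong}, $\dist(\sA^jy_\varepsilon(T'),F_{T'})$ stays bounded as $\varepsilon\to0$. Since $F_{T'}$ is finite dimensional,
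\[
\|x\|_Y\lesssim\dist(x,F_{T'})+\|(\gamma-\sA)^{-j}x\|_Y\qquad\forall x\in Y.
\]
Hence $\sA^jy_\varepsilon(T')$ is bounded, and $y(T')\in\sD(\sA^j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ball}]
For simplicity let $\Omega_s$ be the unit ball. Let $\mathcal Y_l$ be a spherical harmonic of degree $l$, extended as a homogeneous function of degree zero. Let $a_l\simeq l$ be the first positive zero of the spherical Bessel function $j_l$. The torsional mode
\[
e_l=c_l\,j_l(a_l|x|)\;x\times\nabla\mathcal Y_l
\]
is a Dirichlet eigenfunction of frequency $k_l=\sqrt\mu\,a_l$. Normalize it by $k_l\|e_l\|_0=1$, and set $y_0^l=(0,e_l,ik_le_l)$.

The stress $s_l=\sigma(e_l)\nu$ is tangential, and $|s_l|_0\simeq1$ by \eqref{e:pohozaev}. In the notation of \eqref{e:stress}, $\Pi g_2=e^{ik_lt}s_l$. For elements of $\sN_0$, on the other hand, $\Pi g_2=-\Pi g_3$ is constant in time. So \eqref{e:hidden} gives $\dist(y_0^l,\sN_0)\gtrsim1$.

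The Cartesian components of $s_l$ are spherical harmonics of degree $l$, so $|s_l|_{-1}\lesssim l^{-1}$. By \eqref{e:interface}, $\hat f=-(\zeta-ik_l)^{-1}Z^{-1}s_l$. Then \eqref{e:Z} and \eqref{e:dual} give
\[
|\hat f|_1\lesssim|\zeta-ik_l|^{-1},\qquad|\hat f|_0\lesssim\min(l^{-1},|\zeta|^{-1/2})\,|\zeta-ik_l|^{-1}.
\]
Interpolating, and splitting the integral at $|\tau|=2k_l$, we obtain
\[
\int_\R\big(|\hat f|_r^2+|\zeta|^{2r}|\hat f|_0^2\big)\,d\tau\lesssim l^{2r-2}\qquad(0\le r<1).\qedhere
\]
\end{proof}

\section{Application to the null controllability problem}\label{s:control}

As in \cite{bl2}, let a force $g$ act on the interface. Up to a sign convention, the controlled system is \eqref{e:weak} with right-hand side $\langle g,\phi\rangle$. We take $g\in L_2(0,T;H^{-1/2}(\Gamma))$, the class to which the interface stresses of weak solutions belong. It is larger than the control space $L_2((0,T)\times\Gamma)$ of \cite{bl2}, for which we make no claim. The energy inequality shows that $y\in C([0,T];Y)$. We say that $g$ \emph{brings $y_0$ to rest} if $u(T)=0$, $w_t(T)=0$ and $\epsilon(w(T))=0$.

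A tilde will refer to the free system in which $a_f$ is replaced by its adjoint. As noted above, assertions 2 and 4 of Theorem~\ref{t:main} and identity \eqref{e:onto} hold for that system. Set
\[
b(y,\tilde y)=(u,\tilde u)_f+(z,\tilde z)_s-a_s(w,\tilde w).
\]

\begin{theorem}\label{t:control}
Let $\Gamma$ be non-exceptional, $T>T_*+1$ and $y_0\in\sD(\sA)$. Some $g\in L_2(0,T;H^{-1/2}(\Gamma))$ brings $y_0$ to rest if and only if
\begin{equation}\label{e:condition}
b(y_0,\tilde y_*)=0\qquad\forall\tilde y_*\in\tilde\sN .
\end{equation}
In that case $g$ can be chosen with norm at most $C\|y_0\|_{\sD(\sA)}$. Unless $\Omega_s$ is a ball, \eqref{e:condition} consists of finitely many linear conditions.
\end{theorem}

\begin{proof}
By \eqref{e:weak}, $b(\sA y,\tilde y)=b(y,\tilde\sA\tilde y)$ on $\sD(\sA)\times\sD(\tilde\sA)$. Likewise, every free solution $\tilde y$ with trace $\tilde f$ satisfies
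\begin{equation}\label{e:duality}
b(y(T),\tilde y(0))=b(y_0,\tilde y(T))+\int_0^T\langle g(t),\tilde f(T-t)\rangle\,dt .
\end{equation}
The state $y(T)$ is at rest exactly when $b(y(T),\cdot)=0$. So necessity follows from \eqref{e:duality} and \eqref{e:onto}.

Assume \eqref{e:condition}. Differentiating $b(e^{\sA t}y_0,\tilde y_*)=b(y_0,e^{\tilde\sA t}\tilde y_*)=0$, we see that $\sA y_0$ satisfies \eqref{e:condition} too. For a free solution $\tilde y$, put
\[
\tilde y_i(t)=\int_0^1r^i\,\tilde y(t+r)\,dr,\qquad i=0,1 .
\]
These are free solutions. Their traces are bounded in $H^1(0,T-1;H^{1/2}(\Gamma))\subset X(0,T-1)$ by $\|\tilde f\|_{L_2(0,T;H^{1/2}(\Gamma))}$. Integration by parts gives $\tilde y(T)=\tilde y_0(T-1)+\tilde\sA\tilde y_1(T-1)$. By \eqref{e:lower},
\[
|b(y_0,\tilde y(T))|=\big|b(y_0,\tilde y_0(T-1))+b(\sA y_0,\tilde y_1(T-1))\big|\lesssim\|y_0\|_{\sD(\sA)}\|\tilde f\|_{L_2(0,T;H^{1/2}(\Gamma))}.
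\]
The Hahn--Banach theorem yields $g$, with the stated bound, for which the right-hand side of \eqref{e:duality} vanishes for every $\tilde y$.
\end{proof}

\end{document}
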